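\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ml}{\mathbf{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mo}[1]{\mathcal{O}({#1})}

\title{Heavy-Ball Flow and a Short Proof of\\ Its Discretization Error to Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Lyu et al.\ that, for every $\alpha\geq 1$, an explicit piece-wise differential equation follows the Heavy-Ball (HB) momentum method with error $\mo{\eta^{\alpha}}$ in the step size $\eta$. The existing proofs either solve a functional integral equation by infinite series or first replace HB by an iteration without memory. We need neither construction. We write down one function on $[0,1]$ whose end values are exactly the two sides of the HB update, evaluated on the continuous trajectory. One application of the chain rule shows that this function is almost constant, and a two-line induction then bounds the error. The argument gives the same counter terms and both error estimates of the theorem. It uses $\alpha+1$ derivatives of the loss, and we show that $\alpha$ derivatives do not suffice.
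\end{abstract}

\section{Introduction}
\label{sec:intro}
Neural networks are commonly trained by gradient descent (GD) with momentum, whose basic form is the Heavy-Ball (HB) method of \citet{polyak1964}. A differential equation is often easier to study than the iteration it models, but conclusions transfer only as far as the \emph{discretization error} allows. For a loss $L$, a fixed momentum factor $\mu$ and a step size $\eta$, \citet{kovachki2021} proved that HB stays within $\mo{\eta}$ of the rescaled gradient flow
\begin{equation}
\label{eq:rgf}
    \dot\beta=-\frac{\nabla L(\beta)}{1-\mu}.
\end{equation}
This flow has the same orbits as the gradient flow, so a finer model is needed to tell HB from GD.

\citet{ghosh2023} reached the error $\mo{\eta^2}$ by letting the vector field change at every iteration. \citet{lyu2025} then reached $\mo{\eta^{\alpha}}$ for every $\alpha$ with the HB Flow (HBF), whose counter terms are given by an explicit recursion. Their proof introduces a forward and a backward Taylor remainder, expands both in infinite series of time derivatives, and substitutes a further series for the counter term. It then reorders the sums to solve a functional integral equation, and ends with a simultaneous induction on two estimates.

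We show that the theorem can be proved without expanding the trajectory. One HB step relates the positions at three consecutive grid times. We slide the two outer times to the middle one and compensate for the motion by a polynomial in $\eta$. The recursion for the counter terms says exactly that the two compensations add up to $-\eta\nabla L$ on arrival.

\paragraph{Contributions.} The HBF and its order of accuracy are due to \citet[Theorem~2.1]{lyu2025}. What we contribute is the proof.
\begin{enumerate}
    \item We prove both error estimates, for the same counter terms and every $\alpha$, in about a page (Theorem~\ref{theorem:hbf} and Appendix~\ref{app:proof}). All sums are finite, the trajectory is differentiated once, and only calculus is used.
    \item The proof needs only $L\in C^{\alpha+1}$, and it includes the bounds on the counter terms that make the constants uniform in the iteration count. The assumption cannot be lowered to $C^{\alpha}$ (Proposition~\ref{prop:sharp}).
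\end{enumerate}

\subsection{Related Works}
\paragraph{Continuous approximation} For GD, \citet{barrett2021} studied the first counter term and \citet{miyagawa2022} treated all orders. The proof of \citet{lyu2025} carries Miyagawa's method over to the piece-wise equations of \citet{ghosh2023}. The only other proof for all orders that we know is the independent one of \citet{cattaneo2025b}, which extends \citet{cattaneo2025a} and also covers mini-batches. They first approximate HB by an iteration without memory, using one family of coefficients for that iteration and another for the past iterates. They then apply backward error analysis to the new iteration, and they note that the resulting equation agrees with HBF. Their route also gives a modified loss, which we do not consider. \citet{wang2026} treat the different regime in which $\mu\to1$ as $\eta\to0$.

\paragraph{Classical tools} Our ingredients have classical origins. Exponentials of Lie derivatives go back to the Lie series of \citet{grobner1960}, and they are standard in the backward error analysis of multistep methods \citep{hairer1999,hairer2006}. Differentiating with respect to a moving base point is the device behind the textbook proof of Taylor's formula and the Alekseev--Gr\"obner formula. Passing from a small residual to a small global error by a discrete Gronwall argument follows \citet{dahlquist1956}, and \citet{ghosh2023} and \citet{lyu2025} do so too. The simplification here comes from truncating the Lie derivative \emph{before} exponentiating it, and from using the result to interpolate between the two sides of the update.

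\subsection{Preliminaries}
\paragraph{Notations} We fix an integer $\alpha\geq1$ and $\mu\in[0,1)$, and we take $\eta\in(0,1]$ and $t_k=k\eta$. For vector fields $v,w$ we write $v\cdot\nabla w=\sum_i v_i\partial_i w$. The field $x\mapsto x$ is denoted by $\id$, so that $v\cdot\nabla\,\id=v$. Norms are Euclidean or operator norms, and $\mathbb{N}=\{0,1,\dots\}$.

\paragraph{Heavy-Ball momentum method} HB starts from $\beta_0\in\R^d$ with zero momentum, i.e., $\beta_{-1}=\beta_0$, and sets $\beta_{k+1}=\beta_k-\eta\nabla L(\beta_k)+\mu(\beta_k-\beta_{k-1})$. We collect the two outer iterates on the left:
\begin{equation}
\label{eq:hb}
    \textbf{Discrete HB: }\quad \beta_{k+1}+\mu\beta_{k-1}=(1+\mu)\beta_k-\eta\nabla L(\beta_k).
\end{equation}

\section{HB Flow and Its Discretization Error}
\label{sec:main}
The HBF is the equation
\begin{equation}
\label{eq:hbf}
    \textbf{HBF: }\quad \dot\beta=-G_k(\beta)-\eta\sum_{\sigma=0}^{\alpha-2}\eta^{\sigma}\gamma_k^{(\sigma)}(\beta),\qquad t\in[t_k,t_{k+1}),
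\end{equation}
for a continuous curve with $\beta(0)=\beta_0$. The fields $G_k$ and $\gamma_k^{(\sigma)}$ are specified in Theorem~\ref{theorem:hbf}. The discretization error is $\varepsilon_k=\beta(t_k)-\beta_k$.

\paragraph{Intuition of our approach} We want the points $\beta(t_k)$ to satisfy Eq.~\eqref{eq:hb} up to a small residual. Suppose we could predict $\beta(t_{k+1})$ perfectly from $\beta(t)$ for $t\in[t_k,t_{k+1}]$. The prediction would then not depend on $t$. Conversely, a prediction that is exact at $t=t_{k+1}$ and has a small derivative in $t$ is still accurate at $t=t_k$. The same applies to recovering $\beta(t_{k-1})$ from later positions. Hence a first derivative can certify accuracy of any order.

\paragraph{Overview of our approach} Let $D_k$ be differentiation along $-\eta$ times the right side of Eq.~\eqref{eq:hbf}, with all powers of $\eta$ above $\eta^{\alpha}$ discarded. This operator is nilpotent, so $e^{sD_k}$ is a finite sum. For $s\in[0,1]$ consider
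\[
    H(s)=\big(e^{-sD_k}\id\big)\big(\beta(t_{k+1}-s\eta)\big)+\mu\,\big(e^{sD_{k-1}}\id\big)\big(\beta(t_{k-1}+s\eta)\big).
\]
Then $H(0)$ is the left side of Eq.~\eqref{eq:hb} evaluated on the flow. By the definition of the counter terms, $H(1)$ is the right side. In $H'(s)$, the derivative of each exponential cancels the derivative of its argument, and only the discarded powers of $\eta$ remain. The full proof is in Appendix~\ref{app:proof}.

\subsection{Discretization Error to Arbitrary Order of the Step Size}
\begin{theorem}[\citealp{lyu2025}, with explicit conditions]
\label{theorem:hbf}
Let $\Omega\subseteq\R^d$ be open and convex. Let $L\in C^{\alpha+1}(\Omega)$ have derivatives of orders $1,\dots,\alpha+1$ bounded by $M$, and put $\lambda=\sup_{\Omega}\|\nabla^2L\|$. Let all fields with subscript $-1$ be zero, and for $k\geq0$ and $0\leq\sigma\leq\alpha-2$ define
\begin{gather*}
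    \gamma_k^{(-1)}=G_k=\mu G_{k-1}+\nabla L,\qquad
    \gamma_k^{(\sigma)}=\sum_{j=0}^{k}\mu^{k-j}\chi_j^{(\sigma)},\\
    \chi_j^{(\sigma)}=\sum_{m=2}^{\sigma+2}\sum_{\mathcal{S}_{m,\sigma}}\frac1{m!}\Big[(-1)^m\ml^{(j,\sigma_1)}\cdots\ml^{(j,\sigma_{m-1})}\gamma_j^{(\sigma_m-1)}
    +\mu\,\ml^{(j-1,\sigma_1)}\cdots\ml^{(j-1,\sigma_{m-1})}\gamma_{j-1}^{(\sigma_m-1)}\Big],
\end{gather*}
where $\ml^{(j,i)}=\gamma_j^{(i-1)}\cdot\nabla$ and $\mathcal{S}_{m,\sigma}=\{(\sigma_1,\dots,\sigma_m)\in\mathbb{N}^m:\sum_i\sigma_i=\sigma-m+2\}$. Suppose that the iterates $\beta_0,\dots,\beta_N$ and the solution of Eq.~\eqref{eq:hbf} on $[0,t_N]$ lie in $\Omega$. Then
\begin{equation}
\label{eq:bounds}
\begin{aligned}
    \|\varepsilon_{k+1}-\varepsilon_k\|&\leq C\,e^{\lambda t_k/(1-\mu)}\,\eta^{\alpha+1} &&(0\leq k<N),\\
    \|\varepsilon_k\|&\leq C\,t_k\,e^{\lambda t_k/(1-\mu)}\,\eta^{\alpha} &&(0\leq k\leq N),
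\end{aligned}
\end{equation}
where $C$ depends only on $\alpha,\mu,d,M$. In particular, $\varepsilon_{k+1}-\varepsilon_k=\mo{\eta^{\alpha+1}}$ and $\varepsilon_k=\mo{\eta^{\alpha}}$, uniformly on bounded time intervals.
\end{theorem}

\paragraph{Remark 1} The set $\Omega$ and the bound $M$ do not restrict the original result. Its proof uses a global bound on $\nabla^2L$, and Proposition~\ref{prop:local} shows that suitable $\Omega$ and $M$ then exist. The constants in that proof grow like $e^{2\lambda t_k/(1-\mu)}$. The rate in Eq.~\eqref{eq:bounds} is half as large and equals the Lipschitz constant of the field in Eq.~\eqref{eq:rgf}.

\paragraph{Remark 2} Table~\ref{tab:compare} compares the proofs. The infinite series of \citet{lyu2025} involve derivatives of $L$ of every order. One could cut them off by the ordinary Taylor formula for $\beta(t)$. Its remainder, however, takes $\alpha$ derivatives of a field that already contains $\nabla^{\alpha}L$, and so calls for $2\alpha$ derivatives of $L$. The function $H$ contains nothing beyond $\nabla^{\alpha}L$ and is differentiated once.

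\paragraph{Remark 3} The proof does not use that $\nabla L$ is a gradient, or that it is the same at every step. It applies unchanged to mini-batch losses $L_k$ with common bounds $M$ and $\lambda$, if $G_k=\mu G_{k-1}+\nabla L_k$.

\begin{table}[t]
\centering
\small
\renewcommand\arraystretch{1.3}
\begin{tabular}{p{0.19\textwidth}|p{0.33\textwidth}|p{0.36\textwidth}}
\toprule
Proof & Auxiliary objects & How the order is obtained\\
\midrule
\citet{lyu2025} & Two integral remainders and their infinite series & Solve a functional integral equation, truncate, and induct on two estimates\\
\citet{cattaneo2025b} & An iteration without memory and expansions of the past iterates & Compare HB with that iteration, then compare the iteration with the flow\\
This work & One function $H$, given by finite sums & Differentiate once and induct on one estimate\\
\bottomrule
\end{tabular}
\caption{Proofs that HBF approximates HB to arbitrary order.}
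\label{tab:compare}
\end{table}

\subsection{The Cases $\varepsilon_k=\mo{\eta}$ and $\varepsilon_k=\mo{\eta^2}$}
We illustrate the argument at the two lowest orders. Write $x_{\pm}=\beta(t_{k\pm1}\mp s\eta)$. For $\alpha=1$,
\[
    H(s)=x_+-s\eta\,G_k(x_+)+\mu\big[x_-+s\eta\,G_{k-1}(x_-)\big].
\]
At $s=1$ both points equal $\beta(t_k)$, and $G_k-\mu G_{k-1}=\nabla L$ gives the right side of Eq.~\eqref{eq:hb}. Since $dx_+/ds=\eta G_k(x_+)$ and $dx_-/ds=-\eta G_{k-1}(x_-)$, the terms of order $\eta$ in $H'$ cancel:
\[
    H'(s)=-s\eta^2\big[(G_k\cdot\nabla G_k)(x_+)+\mu\,(G_{k-1}\cdot\nabla G_{k-1})(x_-)\big].
\]
For $\alpha=2$,
\[
    e^{sD_k}\id=\id+s\eta\,G_k+\eta^2\Big(s\gamma_k^{(0)}+\frac{s^2}{2}\,G_k\cdot\nabla G_k\Big).
\]
The additional term in $H(1)$ is $\eta^2$ times
\[
    -\gamma_k^{(0)}+\mu\gamma_{k-1}^{(0)}+\tfrac12\big(G_k\cdot\nabla G_k+\mu\,G_{k-1}\cdot\nabla G_{k-1}\big),
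\]
and its vanishing is the recursion for the counter term of \citet{ghosh2023}.

\section{Conclusion}
We have proved the error estimates for HBF by interpolating between the two sides of the HB update. The recursion of \citet{lyu2025} enters as the condition that the interpolation ends at the correct value. The order of the error is read off from the powers of $\eta$ that one differentiation discards.

\paragraph{Limitation and future directions} As in the original theorem, $\mu$ is fixed and the bounds grow exponentially in time. We have not tracked the dependence of $C$ on $\alpha$ or on $1-\mu$. It would be interesting to find a similar interpolation for adaptive methods, whose updates are not linear in the momentum variables.

\newpage
\appendix
\section*{Appendix}
\begin{itemize}
    \item Appendix~\ref{app:conditions} states two facts about the conditions of Theorem~\ref{theorem:hbf}.
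    \item Appendix~\ref{app:proof} contains the whole proof of Theorem~\ref{theorem:hbf}. It uses neither fact.
    \item Appendix~\ref{app:props} proves the two facts.
\end{itemize}

\section{Proofs for Section~\ref{sec:main}}
\subsection{Conditions of Theorem~\ref{theorem:hbf}}
\label{app:conditions}
First, if the Hessian is bounded, nothing has to be assumed about the location of the trajectories or the size of the other derivatives.
\begin{proposition}
\label{prop:local}
Let $L\in C^{\alpha+1}(\R^d)$ have a bounded Hessian, and fix $\beta_0$ and $T>0$. There are an open ball $\Omega$ and $\eta_0>0$ such that, whenever $\eta\leq\eta_0$ and $t_N\leq T$, Eq.~\eqref{eq:hbf} has a unique solution on $[0,t_N]$ and all conditions of Theorem~\ref{theorem:hbf} hold.
\end{proposition}
Second, \citet[Appendix~A.1]{lyu2025} list $L\in C^{\alpha}$ with $\nabla^{\alpha}L$ bounded as a necessary condition, since HBF contains $\nabla^{\alpha}L$. That condition is not sufficient, even with H\"older continuity added.
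\begin{proposition}
\label{prop:sharp}
Fix $\alpha\geq1$ and $\mu$. For all but finitely many $\theta\in(0,1)$ there is $L\in C^{\alpha}(\R)$, with bounded derivatives of orders $1,\dots,\alpha$ and with $L^{(\alpha)}$ H\"older continuous of exponent $\theta$, such that for $\beta_0=0$ and some $c\neq0$,
\[
    \varepsilon_1-\varepsilon_0=(c+o(1))\,\eta^{\alpha+\theta}\qquad(\eta\to0).
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{theorem:hbf}}
\label{app:proof}
Step~I rewrites the recursion as one identity. Step~II differentiates $H$ to bound the residual. Step~III passes from the residual to the error.

\medskip
\noindent\textit{Proof.} All constants depend only on $\alpha,\mu,d,M$. Put $\beta(t)=\beta_0$ on $[-\eta,0]$. Then Eq.~\eqref{eq:hbf} also holds for $k=-1$, and $\varepsilon_{-1}=\varepsilon_0=0$.

\paragraph{Step I} Call the field $\ml^{(k,\sigma_1)}\cdots\ml^{(k,\sigma_m)}\id$ a \emph{word} with index $k$, length $m$ and weight $m+\sum_i\sigma_i$. Since $\ml^{(k,\sigma)}\id=\gamma_k^{(\sigma-1)}$, the sum defining $\chi_k^{(\sigma)}$ runs over the words of weight $\sigma+2$ and length at least two, with indices $k$ and $k-1$.

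A word of weight $n\in\{1,\dots,\alpha\}$ is $C^{\alpha+1-n}$, and its derivatives of orders $0,\dots,\alpha+1-n$ are bounded uniformly in $k$. To see this, induct on $n$. A word of length at least two is $v\cdot\nabla w$ for words $v,w$ of smaller positive weight, so the product rule applies. The word of length one is $\sum_j\mu^{k-j}\nabla L$ if $n=1$ and $\sum_j\mu^{k-j}\chi_j^{(n-2)}$ otherwise, so its bound follows from $\sum_j\mu^{k-j}\leq1/(1-\mu)$.

Let $z$ be a formal variable with $z^{\alpha+1}=0$. Consider polynomials $U=\sum_{n=0}^{\alpha}z^nu_n$, where $u_n$ is a linear combination of words of index $k$ and weight $n$. The operator
\[
    D_k=\sum_{\sigma=0}^{\alpha-1}z^{\sigma+1}\ml^{(k,\sigma)}
\]
acts on these polynomials and satisfies $D_k^{\alpha+1}=0$. Therefore
\[
    P_k(s):=\sum_{m=0}^{\alpha}\frac{s^m}{m!}D_k^m\,\id\qquad\text{satisfies}\qquad \partial_sP_k(s)=D_kP_k(s),\quad P_k(0)=\id .
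\]
The coefficient of $z^n$ in $P_k(s)$ is the sum of all words of index $k$ and weight $n$, where a word of length $m$ carries the factor $s^m/m!$. Consequently, for $k\geq0$,
\begin{equation}
\label{eq:identity}
    P_k(-1)+\mu P_{k-1}(1)=(1+\mu)\,\id-z\nabla L.
\end{equation}
Indeed, on the left the constant term is $(1+\mu)\id$, the coefficient of $z$ is $-G_k+\mu G_{k-1}=-\nabla L$, and the coefficient of $z^{\sigma+2}$ is $-\gamma_k^{(\sigma)}+\mu\gamma_{k-1}^{(\sigma)}+\chi_k^{(\sigma)}=0$ for $0\leq\sigma\leq\alpha-2$.

\paragraph{Step II} For $U=\sum_{n=0}^{\alpha}z^nu_n$ write $U[t]=\sum_{n=0}^{\alpha}\eta^nu_n(\beta(t))$. For $t\in(t_j,t_{j+1})$, the chain rule and Eq.~\eqref{eq:hbf} give
\begin{equation}
\label{eq:chain}
    \eta\frac{d}{dt}U[t]=-\sum_{n=0}^{\alpha}\sum_{\sigma=0}^{\alpha-1}\eta^{n+\sigma+1}\big(\ml^{(j,\sigma)}u_n\big)(\beta(t))=-(D_jU)[t]+\mo{\eta^{\alpha+1}},
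\end{equation}
because $(D_jU)[t]$ consists of the terms with $n+\sigma+1\leq\alpha$. For $U=P_j(s)$ with $|s|\leq1$ the implied constant is uniform, since $\gamma_j^{(\sigma-1)}$ and $\nabla u_n$ are bounded by Step~I. For $0\leq k<N$ and $s\in[0,1]$ let
\[
    H(s)=P_k(-s)[t_{k+1}-s\eta]+\mu\,P_{k-1}(s)[t_{k-1}+s\eta].
\]
This function is continuous, and on $(0,1)$ Eq.~\eqref{eq:chain} gives
\begin{align*}
    H'(s)={}&\big(-D_kP_k(-s)+D_kP_k(-s)\big)[t_{k+1}-s\eta]\\
    &+\mu\big(D_{k-1}P_{k-1}(s)-D_{k-1}P_{k-1}(s)\big)[t_{k-1}+s\eta]+\mo{\eta^{\alpha+1}}=\mo{\eta^{\alpha+1}}.
\end{align*}
Thus $\|H(0)-H(1)\|\leq r:=C_0\eta^{\alpha+1}$ for a constant $C_0$. By Eq.~\eqref{eq:identity}, this reads
\begin{equation}
\label{eq:residual}
    \big\|\beta(t_{k+1})+\mu\beta(t_{k-1})-(1+\mu)\beta(t_k)+\eta\nabla L(\beta(t_k))\big\|\leq r.
\end{equation}

\paragraph{Step III} Let $\delta_k=\|\varepsilon_{k+1}-\varepsilon_k\|$, so that $\delta_{-1}=0$. The field $\nabla L$ is $\lambda$-Lipschitz on the convex set $\Omega$, so subtracting Eq.~\eqref{eq:hb} in Eq.~\eqref{eq:residual} gives $\delta_k\leq\mu\delta_{k-1}+\eta\lambda\|\varepsilon_k\|+r$. Put $q=1+\eta\lambda/(1-\mu)$. We claim that $\delta_k\leq rq^k/(1-\mu)$. If this holds for all indices below $k$, then
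\begin{gather*}
    \eta\lambda\|\varepsilon_k\|\leq\eta\lambda\sum_{j=0}^{k-1}\delta_j\leq r(q-1)\sum_{j=0}^{k-1}q^j=r(q^k-1),\\
    \delta_k\leq\frac{\mu rq^k}{1-\mu}+r(q^k-1)+r=\frac{rq^k}{1-\mu}.
\end{gather*}
This proves the claim, and summing it gives $\|\varepsilon_k\|\leq krq^k/(1-\mu)$. Since $q^k\leq e^{\lambda t_k/(1-\mu)}$, Eq.~\eqref{eq:bounds} holds with $C=C_0/(1-\mu)$. \hfill\qedsymbol

\subsection{Proofs for Appendix~\ref{app:conditions}}
\label{app:props}
\subsubsection{Proof for Proposition~\ref{prop:local}}
\begin{proof}
Let $\lambda$ bound the Hessian on $\R^d$. Step~III applies to any sequence that equals $\beta_0$ at $k=-1,0$ and satisfies Eq.~\eqref{eq:residual}. The constant sequence does so with $r=\eta\|\nabla L(\beta_0)\|$. Hence, for $t_k\leq T$,
\[
    \|\beta_k-\beta_0\|\leq\rho:=\frac{T\,e^{\lambda T/(1-\mu)}}{1-\mu}\,\|\nabla L(\beta_0)\|.
\]
Let $\Omega$ be the open ball of radius $\rho+2$ about $\beta_0$. By compactness $M<\infty$. By Step~I, the fields in Eq.~\eqref{eq:hbf} are $C^1$ on $\Omega$ and bounded there by a number $S$ that is independent of $k$ and $\eta$. Choose $\eta_0\leq1$ with $S\eta_0<1$ and $CTe^{\lambda T/(1-\mu)}\eta_0^{\alpha}\leq1$.

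Suppose the solution exists in $\Omega$ up to time $t_k$, where $k<N$. Theorem~\ref{theorem:hbf} on $[0,t_k]$ gives $\|\beta(t_k)-\beta_0\|\leq\rho+1$. During the next step the solution moves by at most $S\eta<1$, so it continues uniquely in $\Omega$ up to $t_{k+1}$. Induction on $k$ completes the proof.
\end{proof}

\subsubsection{Proof for Proposition~\ref{prop:sharp}}
\begin{proof}
Let $p=\alpha-1+\theta$ and $h(x)=\max(x,0)^p$. Define $L$ by $L'=g=-1+\zeta h$, where $\zeta$ is smooth, compactly supported and equal to $1$ near $0$. This $L$ has the stated regularity, and $\beta_1=\eta$. The field in Eq.~\eqref{eq:hbf} is continuous and bounded uniformly in $\eta$. So a solution exists, and for any solution $y(s)=\beta(s\eta)/\eta$ is bounded on $[0,1]$ uniformly in $\eta$.

By induction on $n\in\{1,\dots,\alpha\}$, the field $\gamma_0^{(n-2)}$ is a linear combination of products $g^{(i_1)}\cdots g^{(i_n)}$ with $i_1+\dots+i_n=n-1$, and the coefficients do not depend on $g$. For bounded $y$ and small $\eta$,
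\[
    g(\eta y)=-1+\eta^ph(y),\qquad \eta^ig^{(i)}(\eta y)=\eta^ph^{(i)}(y)\quad(1\leq i\leq\alpha-1).
\]
Therefore
\[
    y'=-\sum_{n=1}^{\alpha}\eta^{n-1}\gamma_0^{(n-2)}(\eta y)=1-\eta^p\sum_{i=0}^{\alpha-1}b_i\,h^{(i)}(y)+\mo{\eta^{2p}},
\]
where $b_0=1$ and the $b_i$ do not depend on $\theta$. In particular $y(s)\to s$ uniformly as $\eta\to0$. The functions $h^{(i)}$ are continuous, so integration gives
\[
    \varepsilon_1=\eta\,(y(1)-1)=-\eta^{p+1}\Big(\sum_{i=0}^{\alpha-1}b_i\int_0^1h^{(i)}(s)\,ds+o(1)\Big)=-\eta^{\alpha+\theta}\Big(\frac{Q(\alpha+\theta)}{\alpha+\theta}+o(1)\Big),
\]
where $Q(x)=1+\sum_{i=1}^{\alpha-1}b_i\,x(x-1)\cdots(x-i+1)$. Since $Q(0)=1$, the polynomial $Q$ has finitely many zeros. Together with $\varepsilon_0=0$, this proves the claim.
\end{proof}

\end{document}
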